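\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{W,L,B}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Residual Losses for Markov Chains: Poisson's Equation,\\ Fractal Dimensions, and Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson's equation can be solved numerically by training a neural network to make its mean squared residual small. In this paper, we ask what a small residual says about the error when the stationary distribution is singular with respect to the sampling measure. For autoregressive chains with a scalar coefficient and arbitrary bounded noise, we find the sharp exponent that converts loss into error for H\"older functions. It solves a fixed-point equation involving the $L^q$ dimensions of the stationary distribution. We then study empirical risk minimization over deep ReLU networks for the Bernoulli convolution used as a test case by Qu, Blanchet and Glynn. With a fair coin, the method attains the usual nonparametric exponent. With any biased coin, its error decays at best logarithmically, although its loss decays polynomially. A burn-in restores the rate, and the length that is necessary and sufficient is of the order of the depth of the network times the logarithm of the sample size.
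\end{abstract}

\section{Introduction}\label{sec:intro}

When a neural network is trained to satisfy an equation whose solution is unknown, the size of the residual is often the only available evidence that training has worked. For the equations of Markov chain theory, the residual is averaged over a sampling measure chosen by the user. The error, on the other hand, accumulates along paths of the chain, and these paths may concentrate on sets that the sampling measure rarely visits.

In this paper, we quantify this mismatch for the method of \citet{QBG}. Let $X$ be a Markov chain with transition kernel $P$ and stationary distribution $\pi$. To solve {\it Poisson's equation} $u-Pu=r-\pi r$ without knowing $\pi r$, they minimize
\begin{equation}\label{eq:loss}
l(u)=\int\big((I-P)^2u-(I-P)r\big)^2\,d\nu
\end{equation}
for a sampling measure $\nu$, using the double-sampling device of \citet{Baird}. They justify the extra factor $I-P$ by a uniqueness result in $L^1(\pi)$, and they test the method on the {\it Bernoulli convolution}
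\begin{equation}\label{eq:coin}
X_{n+1}=(X_n+Z_{n+1})/2,\qquad Z_{n+1}\stackrel{\text{iid}}{\sim}\mathrm{Ber}(p),
\end{equation}
with $p=1/2$. For that value of $p$, the stationary distribution is uniform. For every other value it is singular, although the chain forgets its initial state equally fast and the solution $u^*$ is equally smooth. Does a small value of \eqref{eq:loss}, with $\nu$ uniform, still mean that $u$ is close to $u^*$? Does the estimator still work?

Our first contribution answers the first question for autoregressive chains in $\R^d$ with a scalar coefficient and any bounded noise. Theorem~\ref{thm:exponent} shows that, on a ball of $s$-H\"older functions, the mean squared error is $O(l(u)^t)$ for every $t<t^*$ and for no $t>t^*$, where
\begin{equation}\label{eq:tstar}
t^*=\frac{2s}{2s+d-D_{q}},\qquad q=\frac{2}{2-t^*},
\end{equation}
and $D_q$ is the $L^q$ dimension of $\pi$. The dimension that matters thus depends on the exponent itself. The same theorem locates the discount rate at which the loss of first-transition analysis (FTA) becomes coercive.

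Our second contribution concerns the empirical risk minimizer (ERM) over clipped ReLU networks. For the chain \eqref{eq:coin}, with $n$ samples and depth $L$ of order $\log n$, Theorem~\ref{thm:erm} gives mean squared error $n^{-2s/(2s+1)+o(1)}$ when $p=1/2$. For every $p\neq1/2$, the mean squared error is at least of order $(\log n)^{-3}$. The theorem also identifies the remedy. If each initial state is first run through a random number of steps, uniform on $\{0,\dots,k-1\}$, then the polynomial rate returns once $k\geq CL\log n$, and there is no polynomial rate when $k\leq cL\log n$.

Earlier bounds that convert $L^2$ residuals into errors rest on domination conditions. The finite-sample theorem of \citet{QBG} concerns FTA equations and assumes an $L^2(\nu)$ contraction, so our results do not contradict it. In reinforcement learning, the corresponding hypotheses are summable concentrability coefficients \citep{Munos,FMS} or bounded transition densities \citep{ChenQi}. The positive half of Theorem~\ref{thm:exponent} combines the concentrability idea with an interpolation of Gagliardo--Nirenberg type. It is known that a small residual can accompany a large error; see \citet{Fujimoto} and, for differential equations, \citet{ETO}. It is also known that weighting states as the chain does can help; see \citet{TVR} and \citet{vdLK}. To our knowledge, the sharp exponent \eqref{eq:tstar}, the lower bound for the ERM itself, and the dependence of the burn-in on depth have not appeared before.

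The remaining sections are arranged as follows. In Section~\ref{sec:exponent}, we state the sharp relation between loss and error. In Section~\ref{sec:erm}, we state the finite-sample result. In Section~\ref{sec:examples}, we compute the exponent in three examples. Section~\ref{sec:conclusions} concludes, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs.

\section{From loss to error}\label{sec:exponent}

We work with the following generalization of \eqref{eq:coin}.

\begin{assumption}[Autoregression and sampling]\label{as:ar}
The set $K\subset\R^d$ is compact and convex with volume one, and $\nu$ is the uniform distribution on $K$. For some $\lambda\in(0,1)$,
\[
X_{n+1}=\lambda X_n+(1-\lambda)Z_{n+1},
\]
where the $Z_n$ are i.i.d.\ with an arbitrary law on $K$.
\end{assumption}

The stationary distribution $\pi$ is the law of $(1-\lambda)\sum_{n\geq0}\lambda^nZ_{n+1}$. For $q>1$, its {\it $L^q$ dimension} is
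\[
D_q=\liminf_{\epsilon\to0}\frac{\log\sum_Q\pi(Q)^q}{(q-1)\log\epsilon}\in[0,d],
\]
where $Q$ ranges over the cubes of a grid of mesh $\epsilon$. The function $q\mapsto D_q$ is non-increasing. It is continuous on $(1,\infty)$ because $(q-1)D_q$ is concave.

For $s>0$, let $C^s(K)$ be the usual H\"older space, in which the derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$. Two copies of $X$ driven by the same noise approach each other at rate $\lambda^n$, and $\partial_iPf=\lambda P\partial_if$. Hence $P$ is bounded on $C^s(K)$ and
\begin{equation}\label{eq:mix}
\norm{P^nf-\pi f}_{C^s}\leq C\lambda^{n\min(s,1)}\norm{f}_{C^s}.
\end{equation}
In particular, for $r\in C^s(K)$, Poisson's equation has the solution $u^*=\sum_{n\geq0}(P^nr-\pi r)\in C^s(K)$.

We treat Poisson's equation together with the discounted FTA equation $u=r+e^{-\beta}Pu$, by putting
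\[
A=(I-P)^2\quad\text{if }\beta=0,\qquad\qquad A=I-e^{-\beta}P\quad\text{if }\beta>0.
\]
In both cases, the loss of a candidate $u$ is $\norm{Aw}_2^2$, where $w=u-u^*$ and $\norm{\cdot}_2$ is the norm of $L^2(\nu)$. We measure the error by $\norm{w}_\circ=\min_{c\in\R}\norm{w-c}_2$.

\begin{theorem}[Sharp loss-to-error exponent]\label{thm:exponent}
Suppose Assumption~\ref{as:ar} holds. Let $s>0$, $\beta\geq0$, $t\in(0,1]$ and $q=2/(2-t)$. If
\begin{equation}\label{eq:criterion}
t\,(2s+d-D_q)<2s+\frac{2\beta}{\log(1/\lambda)},
\end{equation}
then there exists $C<\infty$ such that
\begin{equation}\label{eq:stability}
\norm{w}_\circ\leq C\norm{w}_{C^s}^{1-t}\norm{Aw}_2^{t}\qquad\text{for all }w\in C^s(K).
\end{equation}
If the opposite strict inequality holds in \eqref{eq:criterion}, then no such $C$ exists, even for $w\in C^\infty(\R^d)$.
\end{theorem}

The left side of \eqref{eq:criterion} is continuous and strictly increasing in $t$. It tends to $0$ with $t$ and is at least $2s$ at $t=1$. For Poisson's equation, the supremum of the admissible exponents is therefore the unique solution $t^*\in(0,1]$ of \eqref{eq:tstar}, and $t^*=1$ if and only if $D_2=d$. Single-layer sigmoid networks approximate smooth functions together with their derivatives \citep{Hornik}, so the negative statement also holds with $w$ restricted to such networks.

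\textbf{Coercivity in the discounted case.}
When $\beta>0$, one may replace $\norm{w}_\circ$ by $\norm{w}_2$, since $A$ is bounded on $L^2(\nu)$ and multiplies constants by $1-e^{-\beta}$. Taking $t=1$, we find that $\norm{Aw}_2\geq\kappa\norm{w}_2$ holds for some $\kappa>0$ if $e^{-2\beta}<\lambda^{d-D_2}$, and for no $\kappa>0$ if $e^{-2\beta}>\lambda^{d-D_2}$.

\textbf{The role of the squared operator.}
An alternative to \eqref{eq:loss} is to fit the centering constant as a parameter, which gives the loss $\norm{(I-P)w}_\circ^2$. The exponent is the same. Indeed, $\norm{(I-P)^2w}_2\leq C\norm{(I-P)w}_\circ$, and the proof of the negative statement bounds $\norm{(I-P)w}_\circ$ as well; see \eqref{eq:testw}.

\section{Sample complexity and burn-in}\label{sec:erm}

A ReLU class imposes no bound on H\"older norms, so Theorem~\ref{thm:exponent} does not protect its ERM. To state what happens, we allow a {\it burn-in} of length $k\geq1$, meaning that the sampling measure is
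\[
\nu_k=\frac1k\sum_{j=0}^{k-1}\nu P^j.
\]
The case $k=1$ is uniform sampling. One observation consists of $X_0\sim\nu_k$ and two conditionally independent continuations $(X_1,X_2)$ and $(X_{-1},X_{-2})$. Put
\[
\delta u=u(X_0)-2u(X_1)+u(X_2),\qquad \ell_u=\delta u-r(X_0)+r(X_1),
\]
and define $\tilde\delta u$ and $\tilde\ell_u$ in the same way from the second continuation. Writing $\En$ for the average over $n$ i.i.d.\ observations, the empirical and population losses are
\[
\widehat{\mathcal L}_n(u)=\En[\ell_u\tilde\ell_u],\qquad
\mathcal L(u)=\E[\ell_u\tilde\ell_u]=\norm{(I-P)^2(u-u^*)}^2_{L^2(\nu_k)}.
\]
As in \citet{QBG}, $\F$ denotes the ReLU networks with at most $W$ nonzero parameters and at most $L$ layers, with outputs clipped to $[-B,B]$. We do not restrict the sizes of the parameters. We call $\hat u_n\in\F$ an ERM if $\widehat{\mathcal L}_n(\hat u_n)\leq\inf_{\F}\widehat{\mathcal L}_n+W/n$, and we put
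\[
\err(u)=\min_{c\in\R}\norm{u-u^*-c}_{L^2(\nu_k)}.
\]

\begin{assumption}[Chain, reward, and hypothesis class]\label{as:erm}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $X$ is the chain \eqref{eq:coin} on $K=[0,1]$, with $0<p<1$.
\item $r$ is H\"older continuous and strictly monotone, and $B>\norm{u^*}_\infty$.
\item $W=\lfloor n^\alpha\rfloor$ for some $\alpha\in(0,1)$, while $L=n^{o(1)}$ and $k=n^{o(1)}$.
\item There is a ReLU network $\bar u$ with at most $W/4$ nonzero parameters and at most $L/2$ layers such that $\varepsilon:=\norm{\bar u-u^*}_\infty$ satisfies $\varepsilon^2\leq n^{\alpha-1+o(1)}$.
\end{enumerate}
\end{assumption}

Item (ii) covers both rewards tested by \citet{QBG}, namely $x$ and $x^2$. For $r(x)=x$ we have $u^*(x)=2(x-p)$, and item (iv) holds with $\varepsilon=0$. For general $r\in C^s$, item (iv) holds with $\alpha=1/(2s+1)$ when $L$ is at least a sufficiently large multiple of $\log n$; see Theorem 5 of \citet{SH}. In that case $n^{\alpha-1}=n^{-2s/(2s+1)}$.

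\begin{theorem}[Burn-in threshold]\label{thm:erm}
Suppose Assumption~\ref{as:erm} holds. There are positive constants $c,C,L_0$, depending only on $p,r,B,\alpha$, such that the following hold for every ERM $\hat u_n$, with probability tending to one as $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $p\neq1/2$, $L\geq L_0$ and $1\leq k\leq cL\log n$, then
\[
\err(\hat u_n)^2\geq\frac{c}{k^2L(\log n)^2}=n^{-o(1)},\qquad\text{although}\qquad\mathcal L(\hat u_n)\leq n^{(\alpha-1)/2+o(1)}.
\]
\item If $p=1/2$, or if $k\geq CL\log n$, then $\err(\hat u_n)^2\leq n^{\alpha-1+o(1)}$.
\end{enumerate}
\end{theorem}

Part (a) applies even when $u^*$ is affine. Since the population loss is polynomially small, its value on fresh data gives a misleading picture of the error. In part (b), the same bound holds under the uniform distribution, because $\nu\leq k\nu_k$.

\textbf{Why does depth matter?}
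Each transition places one $\mathrm{Ber}(p)$ digit at the front of the binary expansion of the state. A sampled state thus consists of some biased digits followed by fair ones. A network that can read as far as the change point can use the digits behind it, which later transitions do not alter. This produces on the order of $W$ directions in which the population loss is flat and the empirical loss fluctuates, and the ERM exploits the fluctuations. A network can read on the order of $L\log W$ digits, so the burn-in has to push the change point that far. By comparison, the chain is within $1/n$ of stationarity in Wasserstein distance after $\log_2n$ steps.

\section{Illustrations}\label{sec:examples}

\subsection{Biased coins}
For \eqref{eq:coin}, $D_q=-\log_2(p^q+(1-p)^q)/(q-1)$. Thus $t^*=2-2/q$, where $q\in(1,2]$ solves
\[
p^q+(1-p)^q=2^{\,s(2-q)-(q-1)}.
\]
In particular, $t^*<1$ unless $p=1/2$. For the discounted equation, the domination condition of \citet{QBG} yields coercivity when $e^{2\beta}>2\max(p,1-p)$. The true threshold is $e^{2\beta}=2(p^2+(1-p)^2)$.

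\subsection{Fair coins and arithmetic}
Let $K=[0,1]$, $Z_n\sim\mathrm{Ber}(1/2)$ and $\lambda\in[1/2,1)$. \citet{Shmerkin} proved that $D_q=1$ for all $q>1$ if, for some $c>0$ and all $n$, the $2^n$ sums $\sum_{j<n}z_j\lambda^j$ with $z_j\in\{0,1\}$ are $c^n$-separated. This holds for rational $\lambda$, since a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. If instead $1/\lambda\in(1,2)$ is a Pisot number, the entropy estimate of \citet{Garsia} shows that $\pi$ has entropy dimension less than one, and hence $D_2<1$. So $t^*=1$ at every rational $\lambda\in[1/2,1)$, while $t^*<1$ at $\lambda=(\sqrt5-1)/2$.

\subsection{Low-dimensional noise}
If $Z_n$ has a bounded density on an affine subspace of dimension $d_0$, then so does $\pi$, and $D_q=d_0$. Hence $t^*=2s/(2s+d-d_0)$. When few sources of noise drive many coordinates, a prescribed accuracy requires a loss that is exponentially small in $d-d_0$.

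\section{Conclusions}\label{sec:conclusions}

For autoregressive chains, the $L^q$ dimensions of the stationary distribution determine how much a residual loss says about a smooth candidate. For deep networks, an arbitrarily small bias in the noise can remove the polynomial rate of the ERM, and the burn-in that restores it grows linearly with depth. Several questions remain. Theorem~\ref{thm:exponent} does not decide the case of equality in \eqref{eq:criterion}. Theorem~\ref{thm:erm} is proved only for the chain \eqref{eq:coin}, and part (a) does not decide whether the error tends to zero. Finally, it concerns global minimizers, and stochastic gradient descent may behave better by failing to find them.

\section{Proof of Theorem \ref{thm:exponent}}\label{sec:proof1}

We write the error as a sum over time of propagated residuals. The positive statement follows by bounding each term. For the negative statement, the main task is to rule out cancellation between different times.

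\subsection{Preliminaries}

Constants $c,C>0$ may change from line to line. Fix $t$ and $q$, so that $1/q+t/2=1$, and put
\[
\gamma=e^{-\beta},\qquad R=\lambda^{-(d-D_q)t/2}.
\]
Then \eqref{eq:criterion} is equivalent to $\gamma\lambda^{s(1-t)}R<1$. Norms of functions on $\R^d$ refer to Lebesgue measure. By a change of variables, $P$ has norm at most $\lambda^{-d/2}$ on $L^2(\nu)$.

For a function $f$ and $n\in\mathbb Z$, let $f_{[n]}(x)=\lambda^{-nd}f(\lambda^{-n}x)$. For a measure, the same subscript denotes its image under $x\mapsto\lambda^nx$. Let $\pi_n$ be the law of $X_n-\lambda^nX_0$. Then
\[
P^nf(x)=\int f(\lambda^nx+y)\,\pi_n(dy),\qquad \pi_{n+j}=\pi_n*(\pi_j)_{[n]},\qquad\pi=\pi_n*\pi_{[n]}.
\]
The density of $\nu P^n$ is $\rho_n=(1_K)_{[n]}*\pi_n$, and we put $a_n=\norm{\rho_n}_q$. These densities are classical objects in the study of subdivision schemes and Bernoulli convolutions; see \citet{Jia} and \citet{Kempton}. We will also use the algebraic identity
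\begin{equation}\label{eq:identity}
w=\sum_{n=0}^{N-1}(n+1)P^n(I-P)^2w+(N+1)P^Nw-NP^{N+1}w.
\end{equation}

\subsection{The propositions and their proofs}

\begin{proposition}[Growth of the densities]\label{prop:density}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $1\leq z\leq\infty$. If $|f(x)|\leq(1+|x|)^{-d-1}$, then $\norm{f_{[n]}*\pi_n}_z\leq C\norm{\rho_n}_z$. If $f\geq0$ is bounded away from zero on a ball, then $\norm{f_{[n]}*\pi_n}_z\geq c_f\norm{\rho_n}_z$.
\item $\limsup_{n}a_n^{1/n}=R$.
\item For $e\in L^2(\nu)$, we have $\int\norm{e(\lambda^n\cdot+y)}_{L^2(\nu)}^t\,\pi_n(dy)\leq Ca_n\norm{e}_2^t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $K$ contains a cube, $(1+|x|)^{-d-1}\leq\sum_jc_j1_{K+x_j}(x)$ for suitable points $x_j$ and summable $c_j\geq0$. Each $(1_{K+x_j})_{[n]}*\pi_n$ is a translate of $\rho_n$, which gives the first claim. For the second, $1_K$ is at most a constant times a finite sum of translates of $f$.

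(ii) Let $U$ be the unit ball and $f=1_U*\pi$. Both parts of (i) apply to a multiple of $f$, and $(f_{[n]}*\pi_n)(y)=\lambda^{-nd}\pi(y+\lambda^nU)$. Comparing balls with the cubes $Q$ of mesh $\lambda^n$, we see that $a_n^q$ is within constant factors of $\lambda^{-nd(q-1)}\sum_Q\pi(Q)^q$. The claim follows from the definition of $D_q$.

(iii) Extend $e$ by zero, and let $F(z)=\int_{K-K}e(z+\lambda^nx)^2dx$. For every $x'\in K$,
\[
\int_Ke(\lambda^nx+y)^2dx\leq F(\lambda^nx'+y).
\]
Raise this to the power $t/2$ and average over $x'\sim\nu$ and $y\sim\pi_n$. By H\"older's inequality, the result is at most
\[
\int F^{t/2}\rho_n\leq a_n\Big(\int F\Big)^{t/2}=a_n|K-K|^{t/2}\norm{e}_2^t.\qedhere
\]
\end{proof}

\begin{proposition}[Stability]\label{prop:upper}
If $\gamma\lambda^{s(1-t)}R<1$, then \eqref{eq:stability} holds.
\end{proposition}

\begin{proof}
Let $\norm{w}_{C^s}=1$ and $e=Aw$, so that $\norm{e}_{C^s}\leq C$. Let $\mathcal P$ be the polynomials of degree less than $s$, and let $\dist(\cdot)$ be the $L^2(\nu)$ distance to $\mathcal P$, which is a seminorm. For $y$ in the support of $\pi_n$ we have $\lambda^nK+y\subset K$. Put $e_y=e(\lambda^n\cdot+y)$. Taylor's theorem gives $\dist(e_y)\leq C\lambda^{ns}$, and also $\dist(e_y)\leq\norm{e_y}_2$. By Proposition~\ref{prop:density}(iii),
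\[
\dist(P^ne)\leq C\lambda^{ns(1-t)}\int\norm{e_y}_2^t\,\pi_n(dy)\leq C\lambda^{ns(1-t)}a_n\norm{e}_2^t.
\]
If $\beta>0$, then $w=\sum_n\gamma^nP^ne$. If $\beta=0$, we let $N\to\infty$ in \eqref{eq:identity} and use \eqref{eq:mix}. In either case, Proposition~\ref{prop:density}(ii) gives
\[
\dist(w)\leq\sum_{n\geq0}(n+1)\gamma^n\dist(P^ne)\leq C\norm{e}_2^t.
\]
Write $w=f+w'$ with $f\in\mathcal P$ and $\norm{w'}_2=\dist(w)$. Then $\norm{Af}_2\leq\norm{e}_2+C\norm{w'}_2\leq C\norm{e}_2^t$. The operator $P$ multiplies a monomial of degree $j$ by $\lambda^j$, up to terms of lower degree. So $A$ is invertible on the finite-dimensional space $\mathcal P/\R$, and $\norm{f}_\circ\leq C\norm{Af}_2$. Adding the bounds for $f$ and $w'$ proves the result.
\end{proof}

The next proposition uses the relation $\Delta P=\lambda^2P\Delta$, where $\Delta$ is the Laplacian. Moving $\Delta^b$ from one side of $P^n$ to the other multiplies time $n$ by $\lambda^{2bn}$, and a linear combination of finitely many such weights isolates a single time.

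\begin{proposition}[Absence of cancellation]\label{prop:cancel}
Let $1<R_1<R$. There are finitely many real Schwartz functions $\eta_b$, and real smooth functions $g_b$ supported in $K$ with $\int g_b=0$, with the following property. For infinitely many $m$, the series
\[
G_b=\sum_{n\geq0}\gamma^{n-m}\,(\eta_b)_{[m]}*(g_b)_{[n]}*\pi_n
\]
converge in $L^1$ and $L^\infty$, and satisfy
\[
\norm{G_b}_1\leq C,\qquad\norm{G_b}_\infty\leq C\lambda^{-md},\qquad\max_b\norm{G_b}_q\geq cR_1^m,
\]
with constants independent of $m$.
\end{proposition}

\begin{proof}
{\it Step 1: choosing the scale.} The sequence $a_nR_1^{-n}$ is unbounded, so there are infinitely many $m$ such that
\begin{equation}\label{eq:record}
a_n\leq R_1^{n-m}a_m\qquad\text{for }0\leq n\leq m.
\end{equation}
We consider only such $m$. Since $a_0=1$, we have $a_m\geq R_1^m$.

Write $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$. Take a nonzero Schwartz function $\Phi\geq0$ with $\hat\Phi$ supported in the unit ball, and a real Schwartz function $\Psi$ with $\hat\Psi=1$ near the origin. For an integer $m_0\geq1$, let $\zeta=\Phi-\Phi*\Psi_{[-m_0]}$. For $m\geq m_0$, Young's inequality, Proposition~\ref{prop:density}(i) and \eqref{eq:record} give
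\[
\norm{\zeta_{[m]}*\pi_m}_q\geq\norm{\Phi_{[m]}*\pi_m}_q-\norm{\Phi}_1\norm{\Psi_{[m-m_0]}*\pi_{m-m_0}}_q\geq(c-CR_1^{-m_0})a_m.
\]
Here $c$ and $C$ do not depend on $m_0$. We can therefore fix $m_0$ and $c_0>0$ so that
\begin{equation}\label{eq:band}
\norm{\zeta_{[m]}*\pi_m}_q\geq c_0a_m.
\end{equation}
Note that $\hat\zeta$ vanishes near the origin and outside the unit ball.

{\it Step 2: the test functions.} Let $\chi$ be a smooth probability density supported in a ball of radius at most one inside $K$, whose derivatives of each order $j$ are bounded by $C^{j+1}(j!)^2$. A product of rescaled copies of the bump $\exp(-1/(1-x^2))$ will do. Then $|\hat\chi|\geq\cos1>0$ on the unit ball. For $b\geq0$, define
\[
g_b=\Delta^{b+1}\chi,\qquad\hat\eta_b(\xi)=\frac{\hat\zeta(\xi)}{(-|\xi|^2)^{b+1}\hat\chi(\xi)}.
\]
The derivatives of $\hat\eta_b$ of order at most $d+1$ are bounded by $C^{b+1}$. Hence
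\begin{equation}\label{eq:sizes}
\norm{\eta_b}_1\leq C^{b+1},\qquad|g_b|\leq C^{b+1}((2b+2)!)^2\,1_K.
\end{equation}
Taking Fourier transforms shows that $\eta_0*g_0=\zeta$ and
\begin{equation}\label{eq:commute}
(\eta_b)_{[m]}*(g_b)_{[m+j]}=\lambda^{2bj}\,(\eta_0)_{[m]}*(g_0)_{[m+j]}.
\end{equation}
Therefore
\[
G_b=\sum_{j\geq-m}\lambda^{2bj}U_j,\qquad\text{where}\quad U_j=\gamma^j(\eta_0)_{[m]}*(g_0)_{[m+j]}*\pi_{m+j},
\]
and $U_0=\zeta_{[m]}*\pi_m$.

{\it Step 3: bounding the terms.} Let $\bar a_z=\max_{n\leq m}\norm{\rho_n}_z$, so that $\bar a_1=1$, $\bar a_q=a_m$ and $\bar a_\infty\leq\lambda^{-md}$. We claim that
\begin{equation}\label{eq:terms}
\norm{U_j}_z\leq C\lambda^j\bar a_z\quad(j\geq0),\qquad\norm{U_{-j}}_z\leq C\lambda^{3j^2}\bar a_z\quad(1\leq j\leq m).
\end{equation}
Since $g_0$ has compact support and integral zero, $|\eta_0*(g_0)_{[j]}|(x)\leq C\lambda^j(1+|x|)^{-d-1}$ for $j\geq0$. Also, $\pi_{m+j}$ is the convolution of $\pi_m$ with a probability measure. So the first bound follows from Proposition~\ref{prop:density}(i). For the second, \eqref{eq:commute} and \eqref{eq:sizes} give, for every $b$,
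\[
\norm{U_{-j}}_z\leq\gamma^{-j}\lambda^{2bj}\,C^{b+1}((2b+2)!)^2\norm{\rho_{m-j}}_z.
\]
With $b=2j$, the coefficient is $\lambda^{4j^2}e^{O(j\log(2j))}\leq C\lambda^{3j^2}$. This proves \eqref{eq:terms}, and with it the assertions about $L^1$ and $L^\infty$ for each fixed $b$.

{\it Step 4: isolating one term.} Consider the polynomial
\[
Q(x)=x^N\prod_{i=1}^M\frac{1-\lambda^{2i}x}{1-\lambda^{2i}}=\sum_{b=0}^{N+M}Q_bx^b.
\]
We have $Q(1)=1$ and $Q(\lambda^{-2j})=0$ for $1\leq j\leq M$. With $C_\lambda=\prod_{i\geq1}(1-\lambda^{2i})^{-1}$, we also have $|Q(x)|\leq C_\lambda x^N$ on $[0,1]$, and $|Q(\lambda^{-2j})|\leq C_\lambda\lambda^{-2jN-2j^2}$ for $j>M$. By \eqref{eq:terms},
\[
\Big\lVert\sum_bQ_bG_b-U_0\Big\rVert_q=\Big\lVert\sum_{j\neq0}Q(\lambda^{2j})U_j\Big\rVert_q\leq Ca_m\Big(\lambda^{2N}+\sum_{j>M}\lambda^{j^2-2jN}\Big),
\]
where $C$ does not depend on $m$, $N$ or $M$. Choose $N$, and then $M$, so that the right side is at most $c_0a_m/2$. By \eqref{eq:band}, $\max_{b\leq N+M}\norm{G_b}_q\geq ca_m\geq cR_1^m$.
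\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
The positive statement is Proposition~\ref{prop:upper}. For the negative statement, put $R_0=\gamma^{-1}\lambda^{-s(1-t)}\geq1$. By hypothesis, we can choose $R_1$ with $R_0<R_1<R$. Suppose that \eqref{eq:stability} holds for all smooth $w$, and take $m$ and $b$ as in Proposition~\ref{prop:cancel}.

For a set $E\subset\R^d$ of finite volume, define
\[
\psi(x)=\int_E(\eta_b)_{[m]}(y-x)\operatorname{sign}(G_b(y))\,dy.
\]
The derivatives of $\psi$ of order $j$ are $O(\lambda^{-mj})$, so $\norm{\psi}_{C^s}\leq C\lambda^{-ms}$. By Young's inequality, $\norm{\psi}_2\leq C|E|^{1/2}$. Let $w=\sum_n\gamma^nP^n\psi$ if $\beta>0$, and $w=\sum_n(P^n\psi-\pi\psi)$ if $\beta=0$. Then $w$ is smooth on $\R^d$, and $(I-\gamma P)w$ equals $\psi$ or $\psi-\pi\psi$, respectively. Together with \eqref{eq:mix}, this gives
\begin{equation}\label{eq:testw}
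\norm{w}_{C^s}\leq C\lambda^{-ms},\qquad\norm{Aw}_2+\norm{(I-\gamma P)w}_\circ\leq C|E|^{1/2}.
\end{equation}
Since $\int g_b=0$,
\[
\gamma^m\int_E|G_b|=\sum_{n\geq0}\gamma^n\int\psi\cdot\big((g_b)_{[n]}*\pi_n\big)=\int_Kg_bw\leq C\norm{w}_\circ.
\]
Hence \eqref{eq:stability} implies $\int_E|G_b|\leq CR_0^m|E|^{1-1/q}$. Taking $E=\{|G_b|>y\}$ yields
\[
|\{|G_b|>y\}|\leq(CR_0^m/y)^q\qquad\text{for all }y>0.
\]
We integrate this bound over $1\leq y\leq\norm{G_b}_\infty$ and use $|G_b|^q\leq|G_b|$ where $|G_b|\leq1$. The result is
\[
\norm{G_b}_q^q\leq\norm{G_b}_1+(CR_0^m)^q\big(1+q\log^+\norm{G_b}_\infty\big)\leq CmR_0^{mq}.
\]
This holds for each of the finitely many $b$. So $R_1^{mq}\leq CmR_0^{mq}$ for infinitely many $m$, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:erm}}\label{sec:proof2}

We first show that a network close to $u^*$ cannot have an empirical loss much below that of $u^*$. We then construct a network that does have a much smaller empirical loss, so the ERM cannot be close to $u^*$. Part (b) follows from the first step and a bound on the total variation of a network.

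\subsection{Preliminaries}

Constants in this section depend only on $p,r,B,\alpha$, and $n$ is sufficiently large. Put
\[
\tau=\frac{WL(\log n)^2}{n}=n^{\alpha-1+o(1)},\qquad\mathcal E_n(u)=\widehat{\mathcal L}_n(u)-\widehat{\mathcal L}_n(u^*).
\]

\paragraph{Covering numbers.}
A fixed ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ \citep{BHLM}. The class $\F$ arises from $e^{O(W\log W)}$ such architectures. By Theorem 2.6.7 of \citet{vdVW}, for every probability measure $\mu$ and $\epsilon\in(0,1)$, it can be covered by $(C/\epsilon)^V$ balls of radius $\epsilon$ in $L^2(\mu)$, where $V=CWL\log W$.

\paragraph{Local deviations.}
Let $\mathcal H$ be a uniformly bounded class with covering numbers of this form, and suppose that $\E f^2\leq\varsigma^2$ for all $f\in\mathcal H$, where $\varsigma\geq1/n$. Corollary 5.1 of \citet{CCK} and the concentration inequality of \citet{Bousquet} give, with probability at least $1-1/n$,
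\begin{equation}\label{eq:local}
\sup_{f\in\mathcal H}|\En f-\E f|\leq C\Big(\varsigma\sqrt{\frac{V\log n}{n}}+\frac{V\log n}{n}\Big).
\end{equation}

\subsection{The propositions and their proofs}

\begin{proposition}[Uniform deviation]\label{prop:dev}
With probability tending to one,
\begin{equation}\label{eq:dev}
|\mathcal E_n(u)-\mathcal L(u)|\leq C\big(\sqrt\tau\,\err(u)+\tau\big)\qquad\text{for all }u\in\F.
\end{equation}
On this event, $\mathcal E_n(\bar u)\leq C(\varepsilon^2+\tau)$, and every ERM satisfies
\begin{equation}\label{eq:basic}
\mathcal L(\hat u_n)\leq C\big(\sqrt\tau\,\err(\hat u_n)+\tau+\varepsilon^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $w=u-u^*$ and $f_u=\ell_u\tilde\ell_u-\ell_{u^*}\tilde\ell_{u^*}$. Then $\E f_u=\mathcal L(u)$ and $|f_u|\leq C(|\delta w|+|\tilde\delta w|)$. Since $\nu P\leq2\nu$, we have $\nu_kP\leq2\nu_k$. Since $\delta w$ is unchanged when a constant is added to $w$, it follows that $\E f_u^2\leq C\err(u)^2$. Moreover, $f_u$ is a bounded Lipschitz function of five values of $u$, so the class $\{f_u\}$ inherits the covering bound of $\F$. Apply \eqref{eq:local} to $\{f_u:\err(u)\leq2^j/n\}$ for each of the $O(\log n)$ relevant integers $j\geq0$. This proves \eqref{eq:dev}.

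Clipping does not change $\bar u$, so $\bar u\in\F$. We have $\err(\bar u)\leq\varepsilon$ and $\mathcal L(\bar u)\leq16\varepsilon^2$, so \eqref{eq:dev} bounds $\mathcal E_n(\bar u)$ as claimed. Finally, $\mathcal E_n(\hat u_n)\leq\mathcal E_n(\bar u)+\tau$, and \eqref{eq:dev} gives \eqref{eq:basic}.
\end{proof}

We next construct directions in which the population loss is flat. Continuous solutions of $Ph=h$ are constant, while discontinuous ones exist; see Theorem 1.1 and Remark 1.1 of \citet{BDM}. We need a large family that is visible in the data and cheap for a network to compute. The construction splits a random walk at its maximum and uses the function that conditions a walk to stay non-negative \citep{BD}.

In the next three propositions we take $p>1/2$. For $p<1/2$, exchange the digits $0$ and $1$ throughout. We ignore dyadic rationals, which almost surely do not occur in the data. Let $b_1(x),b_2(x),\dots$ be the binary digits of $x$, and let $Tx=2x\bmod1$. If $X_0=x$, then the digits of $X_1$ are $Z_1,b_1(x),b_2(x),\dots$. Put $\vartheta=(p+1/2)/2$ and define
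\begin{gather*}
S_j(x)=\sum_{i=1}^j(b_i(x)-\vartheta),\qquad E=\{x:\ b_2(x)=1\text{ and }S_j(x)<0\text{ for all }j\geq1\},\\
v(y)=\mathbb P\Big(y+\sum_{i=1}^j(Z_i-\vartheta)\geq0\text{ for all }j\geq0\Big).
\end{gather*}
Since $1/2<\vartheta<p$, we have $\nu(E)>0$ and $v(0)>0$. Every $x\in E$ has $b_1(x)=0$.

Call $j\geq0$ {\it active} at $x$ if $S_j(x)=\max_{0\leq i\leq j}S_i(x)$ and $T^{j+1}x\in E$. For a bounded Borel function $F$ on $[0,1]$, let
\[
h_F(x)=\sum_{j\text{ active at }x}v(S_j(x))\,(b_{j+1}(x)-p)\,F(T^{j+1}x).
\]

\begin{proposition}[Flat directions]\label{prop:flat}
At most one index is active at any point, so $|h_F|\leq\sup|F|$. Moreover, $Ph_F=h_F$, and
\[
\E[(\delta h_F)^2\mid X_0=x]\geq p(1-p)v(0)^2F(x)^2\qquad\text{for }x\in E.
\]
\end{proposition}

\begin{proof}
Suppose that $j<j'$ are both active. If $j'\geq j+2$, then $T^{j+1}x\in E$ gives $S_{j'}<S_{j+1}$, which contradicts the activity of $j'$. If $j'=j+1$, then $T^{j+1}x\in E$ gives $b_{j+3}=1$, whereas $T^{j+2}x\in E$ gives $b_{j+3}=0$. This proves the first claim.

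Write $h_F=\sum_{j\geq0}\phi_j$, where
\[
\phi_j(x)=\omega_j(x)(b_{j+1}(x)-p)(F1_E)(T^{j+1}x),\qquad\omega_j=v(S_j)\,1\{S_j=\max_{0\leq i\leq j}S_i\}.
\]
Let $X_0=x$. We have $S_{i+1}(X_1)=S_i(x)+Z_1-\vartheta$, and $v$ vanishes on $(-\infty,0)$. Hence
\[
\omega_{j+1}(X_1)=v(S_j(x)+Z_1-\vartheta)\,1\{S_j(x)=\max_{0\leq i\leq j}S_i(x)\}.
\]
Since $\E v(y+Z_1-\vartheta)=v(y)$ for $y\geq0$, we get $P\omega_{j+1}=\omega_j$. The remaining factors of $\phi_{j+1}(X_1)$ equal those of $\phi_j(x)$, so $P\phi_{j+1}=\phi_j$. Also, $\phi_0(X_1)=v(0)(Z_1-p)(F1_E)(x)$, so $P\phi_0=0$. Summing over $j$ gives $Ph_F=h_F$.

Consequently $\delta h_F$ is the difference of two successive martingale increments, and its conditional second moment is at least the conditional variance of $h_F(X_1)$. If $x\in E$, then $0$ is the active index at $X_1$, and $h_F(X_1)=v(0)(Z_1-p)F(x)$.
\end{proof}

Let $N=2^M$, and let $I_0,\dots,I_{N-1}$ be the dyadic intervals of length $1/N$. Write $h_i$ for $h_F$ with $F=1_{I_i}$, and put $h^\sigma=\sum_i\sigma_ih_i$ for $\sigma\in\{-1,1\}^N$. By Proposition~\ref{prop:flat}, $\sum_i|h_i|\leq1$.

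\begin{proposition}[Realization by networks]\label{prop:net}
There are $c,L_0>0$ such that the following holds when $L\geq L_0$ and $k\leq cL\log n$. One can choose $N=2^M\in[cW,W]$ and a set $\mathcal G\subset[0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\item with probability $1-O(1/n)$, all $5n$ observed states lie in $\mathcal G$;
\item each $h^\sigma$ agrees on $\mathcal G$ with a ReLU network that has at most $W/4$ nonzero parameters and at most $L/2$ layers.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=\lceil C_1(k+\log n)\rceil$, $J'=J+M+2$ and $\varrho=2^{-J'}n^{-2}$, where $M\leq\log_2W$ is chosen at the end. Let $\mathcal G$ consist of the points $x$ that satisfy $S_i(x)<-1$ for all $i\geq J$ and lie at distance at least $\varrho$ from $2^{-J'}\mathbb Z$.

The law of an observed state is a mixture of the measures $\nu P^j$ with $j\leq k+1$. Under $\nu P^j$, the digits after the $j$th are independent and fair. If $C_1$ is large, Hoeffding's inequality bounds the probability of $S_i\geq-1$ by $\exp(-i(\vartheta-1/2)^2/2)$ for each $i\geq J$, and these bounds sum to at most $n^{-2}$. The distance condition fails with probability $2n^{-2}$, because $T^{J'}x$ is uniform. This proves (i). We build the network in three stages.

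{\it Reading the digits.} We use bit extraction in blocks, as in \citet{BHLM}. Let $m\leq\frac12\log_2W$. If $y\in[0,1]$ is at distance at least $\varrho$ from $2^{-m}\mathbb Z$, then
\[
1\{y>i2^{-m}\}=\varrho^{-1}\big[(y-i2^{-m})_+-(y-i2^{-m}-\varrho)_+\big],\qquad1\leq i<2^m.
\]
The first $m$ digits of $y$, and $T^my$, are linear functions of $y$ and these indicators. So two layers with $O(m2^m)$ parameters compute them. We repeat this with blocks of length $\lfloor\frac12\log_2W\rfloor$, the last one possibly shorter, and carry the earlier digits forward. For $x\in\mathcal G$ this yields $b_1,\dots,b_{J'}$, using $O(1+k/\log n)$ layers and $W^{1/2}n^{o(1)}$ parameters.

{\it Locating the active index.} If $S_j$ is a running maximum, then $S_j\geq0$ and $S_{j+1}>-1$. On $\mathcal G$, therefore, $j$ is active if and only if
\[
j<J,\qquad S_j\geq S_i\ \text{ for }0\leq i\leq j,\qquad b_{j+3}=1,\qquad S_i<S_{j+1}\ \text{ for }j+1<i<J.
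\]
Any function of a sum of $m$ bits is computed exactly by one hidden layer with $O(m)$ units, by linear interpolation. This covers each of the comparisons above, their conjunction, and the numbers $v(S_j)$. The product of a bit $b$ and a number $y\in[0,1]$ is $(y+b-1)_+$. Hence a bounded number of further layers, with $(J')^{O(1)}=n^{o(1)}$ parameters, computes
\[
\sum_{j\text{ active}}v(S_j)(b_{j+1}-p)\in[-1,1]\qquad\text{and}\qquad\iota=\sum_{j\text{ active}}\ \sum_{i=1}^M2^{M-i}b_{j+1+i}.
\]

{\it Looking up the sign.} One hidden layer with $O(N)$ parameters interpolates $\iota\mapsto\sigma_\iota$ on $\{0,\dots,N-1\}$. A bounded number of units multiplies this sign by the first sum above, and the product is $h^\sigma(x)$.

In total we have used $O(1+k/\log n)$ layers and $O(N)+W^{1/2}n^{o(1)}$ parameters. Now take $L_0$ large and $c$ small, and let $N$ be the largest power of two below a small constant times $W$.
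\end{proof}

\begin{proposition}[Gain in empirical loss]\label{prop:gain}
Under the conditions of Proposition~\ref{prop:net}, with probability tending to one,
\[
\inf_{u\in\F}\widehat{\mathcal L}_n(u)\leq\widehat{\mathcal L}_n(\bar u)-\frac ck\sqrt{\frac Wn}.
\]
\end{proposition}

\begin{proof}
Let $0<\epsilon\leq(B-\norm{u^*}_\infty)/2$. Run the networks for $\bar u$ and $h^\sigma$ in parallel, passing the output of the shallower one through pairs of ReLU units. This uses at most $3W/4+O(L)\leq W$ parameters and at most $L$ layers. Clipping has no effect on $\mathcal G$, so $\bar u+\epsilon h^\sigma$ agrees there with a member of $\F$. By Proposition~\ref{prop:net}(i), it suffices to bound
\begin{equation}\label{eq:expand}
\widehat{\mathcal L}_n(\bar u+\epsilon h^\sigma)-\widehat{\mathcal L}_n(\bar u)=\epsilon\sum_i\sigma_i\En\xi_i+\epsilon^2\,\En[\delta h^\sigma\,\tilde\delta h^\sigma],
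\end{equation}
where $\xi_i=\ell_{\bar u}\,\tilde\delta h_i+\tilde\ell_{\bar u}\,\delta h_i$. The two continuations are conditionally independent, and $\E[\delta h_i\mid X_0]=0$. Hence $\xi_i$ and $\delta h^\sigma\tilde\delta h^\sigma$ have mean zero. Also, $\sum_i|\xi_i|\leq C$ and $|\delta h^\sigma\tilde\delta h^\sigma|\leq16$. By Hoeffding's inequality and a union bound over the $2^N$ sign vectors, with probability tending to one,
\begin{equation}\label{eq:quad}
\max_\sigma|\En[\delta h^\sigma\,\tilde\delta h^\sigma]|\leq C_2\sqrt{N/n}.
\end{equation}

We turn to the linear term. By Poisson's equation,
\[
\ell_{u^*}=\big[u^*(X_2)-Pu^*(X_1)\big]-\big[u^*(X_1)-Pu^*(X_0)\big].
\]
The function $u^*$ is continuous, and it is strictly monotone because $P$ preserves monotonicity. So
\[
\E[\ell_{u^*}^2\mid X_0=x]\geq p(1-p)\big(u^*(\tfrac{x+1}2)-u^*(\tfrac x2)\big)^2\geq c
\]
uniformly in $x$. Since $|\ell_{\bar u}-\ell_{u^*}|\leq4\varepsilon\to0$, a bound of the same form holds for $\ell_{\bar u}$. Conditional independence gives
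\[
\E[\xi_i^2\mid X_0]=2\,\E[\ell_{\bar u}^2\mid X_0]\,\E[(\delta h_i)^2\mid X_0]+2\,\E[\ell_{\bar u}\,\delta h_i\mid X_0]^2.
\]
By Proposition~\ref{prop:flat} and $\nu_k\geq\nu/k$, we obtain $\E\xi_i^2\geq c\,\nu(E\cap I_i)/k$.

At least $\nu(E)N/2$ indices satisfy $\nu(E\cap I_i)\geq\nu(E)/(2N)$. For these, $n\E\xi_i^2\geq cn/(kN)\geq1$. Since $\xi_i$ is bounded, $Y=\En\xi_i$ then satisfies $\E Y^4\leq C(\E Y^2)^2$, and H\"older's inequality gives
\[
\E|Y|\geq(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\geq c\,(kNn)^{-1/2}.
\]
Thus $\sum_i|\En\xi_i|$ has mean at least $c\sqrt{N/(kn)}$. Changing one observation changes this sum by at most $C/n$, so its variance is at most $C/n$ by the Efron--Stein inequality. Since $N/k\to\infty$, with probability tending to one,
\begin{equation}\label{eq:lin}
\sum_i|\En\xi_i|\geq c_2\sqrt{N/(kn)}.
\end{equation}
Choose each $\sigma_i$ so that $\sigma_i\En\xi_i=-|\En\xi_i|$, and let $\epsilon=\epsilon_0/\sqrt k$. By \eqref{eq:quad} and \eqref{eq:lin}, the right side of \eqref{eq:expand} is at most $-(c_2\epsilon_0-C_2\epsilon_0^2)\,k^{-1}\sqrt{N/n}$. A sufficiently small constant $\epsilon_0$ gives the result.
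\end{proof}

\begin{proposition}[Coercivity after burn-in]\label{prop:burn}
Let $0<p<1$. There exists $C$ such that, if $k\geq CL\log n$, then
\[
\err(u)^2\leq Ck^5\big(\mathcal L(u)+n^{-2}\big)\qquad\text{for all }u\in\F.
\]
\end{proposition}

\begin{proof}
Let $\TV$ denote the total variation of a function on $[0,1]$. Each hidden layer multiplies the number of affine pieces of a network by at most $W+1$; compare \citet{Telgarsky}. After clipping, the output is monotone on each piece, so $\TV(u)\leq2B(W+1)^L$. Since $Pf(x)=(1-p)f(x/2)+pf((x+1)/2)$,
\[
\TV(Pf)\leq\max(p,1-p)\,\TV(f).
\]
Put $w=u-u^*$ and $e=(I-P)^2w$. As $u^*$ is monotone, both $w$ and $e^2$ have total variation at most $C(W+1)^L$. If $k\geq CL\log n$ with $C$ large, then $P^{k-1}w$ and $P^{k-1}(e^2)$ therefore have oscillation at most $n^{-2}$.

For $j<k$ we have $\nu P^j(e^2)\leq k\nu_k(e^2)=k\mathcal L(u)$. For $j\geq k$, the oscillation bound gives $\nu P^j(e^2)\leq\nu P^{k-1}(e^2)+n^{-2}$. By Jensen's inequality, for every $j\geq0$,
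\[
\norm{P^je}_{L^2(\nu_k)}^2\leq\nu_kP^j(e^2)\leq k\mathcal L(u)+n^{-2}.
\]
Now \eqref{eq:identity} with $N=k$ yields $\err(u)\leq k^2(k\mathcal L(u)+n^{-2})^{1/2}+(2k+1)n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
(a) Since $\mathcal L\geq0$, Propositions~\ref{prop:dev} and~\ref{prop:gain} give, with probability tending to one,
\[
-C\big(\sqrt\tau\,\err(\hat u_n)+\tau\big)\leq\mathcal E_n(\hat u_n)\leq C(\varepsilon^2+\tau)-\frac ck\sqrt{\frac Wn}.
\]
Here $\varepsilon^2+\tau\leq n^{\alpha-1+o(1)}$ is negligible compared with $k^{-1}\sqrt{W/n}=n^{(\alpha-1)/2-o(1)}$. Therefore
\[
\err(\hat u_n)^2\geq\frac{c\,W}{k^2n\tau}=\frac{c}{k^2L(\log n)^2}.
\]
The bound on $\mathcal L(\hat u_n)$ follows from \eqref{eq:basic} and $\err(\hat u_n)\leq2B$.

(b) If $p=1/2$, then $\nu_k=\nu$ for all $k$. Neither the law of the data nor $\err$ depends on $k$, so we may take $k=\lceil CL\log n\rceil$. In both cases, Proposition~\ref{prop:burn} and \eqref{eq:basic} give
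\[
\err(\hat u_n)^2\leq Ck^5\big(\sqrt\tau\,\err(\hat u_n)+\tau+\varepsilon^2\big).
\]
Hence $\err(\hat u_n)^2\leq Ck^{10}(\tau+\varepsilon^2)\leq n^{\alpha-1+o(1)}$.
\end{proof}

\end{document}
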